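\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,a4wide,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{exam}{\bf Example}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\St}{\mathbb S}
\newcommand{\A}{\mathcal A}
\newcommand{\PP}{\mathscr P}
\newcommand{\Nh}{\widehat N}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\dist}{dist}

\title{Eigenvalue clustering implies fast GMRES convergence for most parameters of the shift-splitting preconditioner for three-by-three block saddle point problems}
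\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shift-splitting preconditioners are assessed by the clustering of eigenvalues, although the preconditioned matrices are nonnormal. This paper examines that practice for the parameterized enhanced shift-splitting (\textit{PESS}) preconditioner, applied exactly to a three-by-three block saddle point problem with a symmetric positive definite leading block and full rank constraints. At a single parameter value the practice can fail completely: every finite, positive, strictly decreasing \textit{GMRES} residual curve occurs for a preconditioned matrix with only one eigenvalue. For every fixed problem, however, such parameter values are exponentially rare. Let $\beta$ scale the middle block of the shift. In the norm induced by the shift, the relative residual after $dk$ steps is at most $(2\gamma_k(\beta)/(d+1))^k$ times the product of the $k$ largest relative deviations of the eigenvalues from the cluster point, where $\gamma_k=1$ in the normal case. For each $k$ we prove that $\int_0^\infty\log\gamma_k\,d\beta/\beta\le\pi^2/2$, and that $\gamma_k$ exceeds $K\ge5$ only on a set of logarithmic length at most $22Ke^{-K/5}$. These estimates depend neither on the dimension nor on the blocks. For $k=1$ the constant $\pi^2/2$ is optimal, and the exact worst-case exponential rate is $\pi^2/8$. Related results are obtained for the local \textit{PESS} preconditioner and for the condition number.
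\end{abstract}

\section{Introduction}
Constrained optimization, least squares estimation and flow problems lead to the three-by-three block saddle point problem (\textit{SPP}) \cite{HM}
\begin{equation}\label{spp}
\A{\bf u}={\bf b},\qquad \A=\begin{bmatrix}A&B^T&0\\-B&0&-C^T\\0&C&0\end{bmatrix}.
\end{equation}
Throughout, $A\in\R^{n\times n}$ is symmetric positive definite (\textit{SPD}), and $B\in\R^{m\times n}$ and $C\in\R^{p\times m}$ have full row rank. Large systems of this form are usually solved by preconditioned \textit{GMRES} (\textit{PGMRES}).

The shift-splitting (\textit{SS}) preconditioner of Bai, Yin and Su \cite{BYS} was adapted to \eqref{spp} by Cao \cite{Cao}, and many variants followed. Ahmad and Khatun \cite{AK} unified several of them in the parameterized enhanced shift-splitting (\textit{PESS}) preconditioner
\begin{equation}\label{pess}
\PP_\beta=\Sigma_\beta+s\A,\qquad \Sigma_\beta=\diag(\Lambda_1,\beta\Lambda_2,\Lambda_3),\qquad s,\beta>0,
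\end{equation}
with \textit{SPD} matrices $\Lambda_i$. In \cite{AK} the scalar $\beta$ is absorbed in $\Lambda_2$. We display it because it plays the central role here. Setting $\Lambda_1=0$ gives their local \textit{PESS} (\textit{LPESS}) preconditioner.

The argument for these preconditioners is spectral. One shows, by estimates or by plots, that the eigenvalues of $\PP_\beta^{-1}\A$ cluster at $1/s$, and one concludes that \textit{PGMRES} is fast. For general matrices this inference is invalid. Greenbaum, Pt\'ak and Strako\v s \cite{GPS} showed that any nonincreasing residual curve is compatible with any nonzero eigenvalues; see \cite{CLS,MS} for recent accounts and extensions. The difficulty is acknowledged for saddle point matrices as well \cite{BG,CG}.

Rigorous bounds therefore use information beyond the spectrum. Field-of-values analysis \cite{LW}, and its extension by Chen and Greif \cite{CG} through the spectral sets of \cite{CrG}, require norm estimates. Moret's superlinear bound \cite{Moret} requires singular values. A Gaussian perturbation of all entries makes the eigenvectors moderately conditioned \cite{BKMS}, but it destroys the structure and its constants grow with the dimension. None of these results tells us whether the eigenvalues of a given \textit{PESS} preconditioned matrix can be trusted.

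We prove that they can be trusted for most values of $\beta$. Number the eigenvalues $\lambda_j$ of $\PP_\beta^{-1}\A$ so that their relative deviations from $1/s$,
\begin{equation}\label{nu}
\nu_j(\beta)=\frac{1-s\lambda_j}{s\lambda_j},
\end{equation}
have nonincreasing moduli. Let $r_j$ be the residuals of right preconditioned \textit{GMRES} in the norm $\|r\|_\beta=\|\Sigma_\beta^{-1/2}r\|_2$. Arithmetic and solves with $\PP_\beta$ are assumed exact. The contributions are the following.

\begin{itemize}
\item For every problem \eqref{spp}, every $1\le k\le n+m+p$ and every integer $d\ge1$,
\begin{equation}\label{main}
\|r_{dk}\|_\beta\le\Big(\frac{2\gamma_k(\beta)}{d+1}\Big)^k\,\prod_{j=1}^k\Big|\frac{1-s\lambda_j}{s\lambda_j}\Big|\;\|r_0\|_\beta .
\end{equation}
The factor $\gamma_k\ge1$ contains the whole effect of nonnormality on this bound. Our main result (Theorem \ref{th:main}) is that it obeys the universal estimates
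\begin{equation}\label{main2}
\int_0^\infty\log\gamma_k(\beta)\,\frac{d\beta}\beta\le\frac{\pi^2}2,\qquad
\int_{\{\gamma_k>K\}}\frac{d\beta}\beta\le22Ke^{-K/5}\quad(K\ge5).
\end{equation}
They are a dimension-free converse, for most $\beta$, of Weyl's inequalities between eigenvalues and singular values.
\item For $k=1$ the constant $\pi^2/2$ is optimal, and the supremum of the second integral over all problems is $\exp(-(\pi^2/8+o(1))K)$ (Theorem \ref{th:rate}, Examples \ref{ex:rate} and \ref{ex:int}).
\item Exceptional parameters do occur. For suitable problems, $\PP_1^{-1}\A$ has a single eigenvalue, as close to $1/s$ as we wish, while \textit{PGMRES} follows any prescribed finite, positive, strictly decreasing curve (Theorem \ref{th:any}).
\item A lower bound for the moduli of the eigenvalues that holds on a set of parameters of positive length gives a dimension-independent \textit{PGMRES} bound for \emph{every} parameter (Corollary \ref{co:robust}). For most $\beta$ the eigenvalues also control the weighted condition number (Corollary \ref{co:cond}). After one preliminary step, \eqref{main} and \eqref{main2} hold for \textit{LPESS} (Theorem \ref{th:lpess}).
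\end{itemize}

The proofs make $\beta$ complex. For negative $\beta$ the eigenvalue problem becomes symmetric, and the moduli of its eigenvalues are the singular values that we need. Potential theory carries this information back to positive $\beta$. Subharmonicity of the spectral radius is due to Vesentini \cite{Ves}. Its use for parameter averages goes back to Herman \cite{Her}. The closest results known to us are the formulas of Avila and Bochi \cite{AB} and Sadel \cite{Sadel}, which average logarithmic spectral radii over rotations in $\mathrm{SL}(2,\R)$ and in pseudo-unitary groups. The exponential estimate rests on a further fact: for complex parameters the eigenvalues stay in a sector, which lets us count them with harmonic measure.

Section \ref{s2} reduces the preconditioned matrix to a standard form. Section \ref{s3} bounds \textit{PGMRES} by singular values, and Section \ref{s4} bounds these by eigenvalues. Section \ref{s5} treats \textit{LPESS}, and Section \ref{s6} discusses the choice of parameters. Section \ref{s7} constructs the extremal examples, and Section \ref{s8} concludes.

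\medskip
\noindent{\bf Notation.} Norms without a subscript are Euclidean, and $\sigma_1(Z)\ge\sigma_2(Z)\ge\cdots$ are the singular values of $Z$. Eigenvalues are counted with algebraic multiplicity. A matrix is positive stable if its eigenvalues have positive real parts. For measurable $E\subset\R$ we write $|E|$ for its Lebesgue measure and $\av_E$ for the mean over $E$. The logarithmic length of $F\subset(0,\infty)$ is $\ell(F)=\int_Fd\beta/\beta$. Finally, $x_+=\max\{x,0\}$.

\noindent{\bf Abbreviations.} \textit{SPP}: saddle point problem; \textit{SPD}: symmetric positive definite; \textit{SS}: shift-splitting; \textit{(L)PESS}: (local) parameterized enhanced shift-splitting; \textit{(P)GMRES}: (preconditioned) generalized minimal residual process.

\section{The \textit{PESS} preconditioned matrix and its nonnormality factors}\label{s2}
We use only three properties of $\A$. They are familiar for two-by-two block matrices \cite{BS}.

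\begin{definition}
Let $J=\Pi_+-\Pi_-$, where $\Pi_\pm$ are complementary coordinate projections. A real matrix $N$ of order $h$ is called admissible if $JN$ is symmetric, $N+N^T$ is positive semidefinite, and $N$ is positive stable. We put
\[
D_z=\Pi_++z\Pi_-\quad(z\in\C),\qquad N_\beta=D_\beta^{1/2}ND_\beta^{1/2}\quad(\beta>0).
\]
\end{definition}

The inverse of an admissible matrix is admissible, because $JN^{-1}=N^{-T}J$ and $N^{-1}+N^{-T}=N^{-1}(N+N^T)N^{-T}$.

\begin{lemma}\label{le:red}
The matrix $N=s^{-1}\Sigma_1^{1/2}\A^{-1}\Sigma_1^{1/2}$ is admissible for $J=\diag(I,-I,I)$, and
\begin{equation}\label{red}
s\,\Sigma_\beta^{-1/2}\A\PP_\beta^{-1}\Sigma_\beta^{1/2}=s\,\Sigma_\beta^{1/2}\PP_\beta^{-1}\A\Sigma_\beta^{-1/2}=(I+N_\beta)^{-1}.
\end{equation}
In particular, the numbers \eqref{nu} are the eigenvalues of $N_\beta$.
\end{lemma}
\begin{proof}
The matrix $J\A$ is symmetric and $\A+\A^T=\diag(2A,0,0)$. Suppose that $\A x=\mu\Sigma_1x$ with $x=[u^T,v^T,w^T]^T$ and $\Re\mu\le0$. Then $u^*Au=(\Re\mu)\,x^*\Sigma_1x\le0$, so $u=0$. The first block row gives $v=0$, and the second gives $w=0$. Hence $\Sigma_1^{-1/2}\A\Sigma_1^{-1/2}$ is admissible (compare \cite[Lemma 3.2]{AK}), and so is $N$. Since $N_\beta=s^{-1}\Sigma_\beta^{1/2}\A^{-1}\Sigma_\beta^{1/2}$, inverting the three members of \eqref{red} verifies it.
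\end{proof}

\begin{definition}
Let $N$ be admissible, and let $\nu_j(\beta)$ be the eigenvalues of $N_\beta$ in order of nonincreasing modulus. For $1\le k\le h$, the $k$th nonnormality factor is
\[
\gamma_k(\beta)=\bigg(\prod_{j=1}^k\frac{\sigma_j(N_\beta)}{|\nu_j(\beta)|}\bigg)^{1/k}.
\]
\end{definition}

The function $\gamma_k$ is continuous. Weyl's inequalities \cite[Theorem 3.3.2]{HJ} say that $\gamma_k\ge1$, with equality if $N_\beta$ is normal. For the \textit{PESS} preconditioner, $\gamma_k$ does not depend on $s$.

\section{Convergence analysis of the \textit{PGMRES} process}\label{s3}
We begin with a variant of Moret's bound \cite{Moret}.

\begin{lemma}\label{le:moret}
Let $H$ be a real nonsingular matrix of order $h$, and let $Z=H^{-1}-I$. For $x\in\R^h$ and $1\le k\le h$,
\[
\min_{\deg q\le k,\ q(0)=1}\|q(H)x\|\le\sigma_1(Z)\cdots\sigma_k(Z)\,\|x\|.
\]
\end{lemma}
\begin{proof}
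Put $x_j=H^jx$. If $x_1,\dots,x_k$ are dependent, the minimum is zero because $H$ is nonsingular. Otherwise it is the distance from $x_0$ to their span, which equals $\|x_0\wedge\dots\wedge x_k\|/\|x_1\wedge\dots\wedge x_k\|$. Since $Zx_j=x_{j-1}-x_j$,
\[
\|x_0\wedge\dots\wedge x_k\|=\|x_0\wedge Zx_1\wedge\dots\wedge Zx_k\|\le\|x_0\|\,\sigma_1(Z)\cdots\sigma_k(Z)\,\|x_1\wedge\dots\wedge x_k\|.\qedhere
\]
\end{proof}

Applied directly to $(I+N)^{-1}$, the lemma is informative only when the singular values of $N$ are small. The next theorem removes this restriction.

\begin{theorem}\label{th:sv}
Let $N$ be a real matrix of order $h$ with $N+N^T$ positive semidefinite. For $d\ge1$ and $1\le k\le h$, the GMRES residuals for $G=(I+N)^{-1}$ satisfy
\[
\|r_{dk}\|\le\prod_{j=1}^k\frac{2\sigma_j(N)}{d+1}\;\|r_0\|.
\]
\end{theorem}
\begin{proof}
Let $T=I-G=NG$. The inequality $\|(I+N)x\|^2\ge\|x\|^2+\|Nx\|^2$ gives $\|T\|<1$. Put $R(t)=1+t+\dots+t^{d-1}$ and
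\[
\psi(t)=d-\frac{tR'(t)}{R(t)}=d-\sum_{\zeta^d=1,\ \zeta\ne1}\frac t{t-\zeta}.
\]
For $|t|<1$ each term of the sum has real part at most $1/2$, so $\Re\psi(t)\ge(d+1)/2$. By von Neumann's inequality, $\|\psi(T)^{-1}\|\le2/(d+1)$.

The matrix $H=I-TR(T)/d$ is a polynomial in $G$ of degree $d$ without constant term. The identity
\[
1-\frac{tR(t)}d=\frac{1-t}d\sum_{j=0}^{d-1}(d-j)t^j=\frac{(1-t)R(t)\psi(t)}d
\]
shows that $H$ is nonsingular and that $H^{-1}-I=\psi(T)^{-1}T(I-T)^{-1}=\psi(T)^{-1}N$. Every residual polynomial of degree $k$ in $H$ is a residual polynomial of degree $dk$ in $G$. Lemma \ref{le:moret} completes the proof.
\end{proof}

By \eqref{red} and the definition of $\gamma_k$, Theorem \ref{th:sv} gives \eqref{main}. It remains to estimate $\gamma_k$.

\section{Spectral distribution of the \textit{PESS} preconditioned matrix}\label{s4}
In this section $N$ is any admissible matrix. We use standard potential theory \cite{HK,Ran} and the even function
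\[
g(x)=\log\coth\frac{|x|}2=2\sum_{j\ \mathrm{odd}}\frac{e^{-j|x|}}j,\qquad\int_\R g=\frac{\pi^2}2.
\]
It decreases in $|x|$, and $g(x)\le\log(2/|x|)+x^2/12$. Its mean over a set of given measure is largest on a centered interval. Hence, for $y\in\R$ and $0<|E|\le1$,
\begin{equation}\label{rearr}
\av_E\,g(\cdot-y)\le\log\frac{4e}{|E|}+\frac{|E|^2}{144}\le\log\frac{11}{|E|}.
\end{equation}
The following lemma is a form of Vesentini's theorem \cite{Ves}.

\begin{lemma}\label{le:sub}
Let $Z(z)$ be a holomorphic matrix function on a domain, with spectra in an open set $V$. Let $\psi:V\to[-\infty,\infty)$ be continuous and subharmonic. Then the sum of the $k$ largest values of $\psi$ at the eigenvalues of $Z(z)$ is continuous and subharmonic in $z$ (or identically $-\infty$).
\end{lemma}
\begin{proof}
Continuity follows from that of the eigenvalues. Outside a discrete set, the eigenvalues are locally given by holomorphic functions \cite[Chapter II]{Kato}. There the sum is a maximum of finitely many subharmonic functions. Isolated points are removable by continuity.
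\end{proof}

\begin{theorem}\label{th:int}
For each $k$ there is a positive measure $\mu$ on $\R$ with $\mu(\R)\le1$ such that
\begin{equation}\label{rep}
\log\gamma_k(e^x)\le\int g(x-y)\,d\mu(y)\qquad(x\in\R).
\end{equation}
Consequently, $\int_0^\infty\log\gamma_k(\beta)\,d\beta/\beta\le\pi^2/2$.
\end{theorem}
\begin{proof}
Let $u(z)$ be the mean of the $k$ largest values of $\log|\nu|$ at the eigenvalues $\nu$ of $D_zN$. This function is finite for $z\neq0$, is subharmonic on $\C$ by Lemma \ref{le:sub}, and is at most $\log\max\{1,|z|\}+\log\|N\|$. Its Riesz measure $\tilde\mu$ therefore has mass at most one, and the Riesz--Hadamard representation \cite[Chapter 4]{HK} reads
\[
u(z)=\mathrm{const}+\int\log\frac{|z-w|}{\max\{1,|w|\}}\,d\tilde\mu(w).
\]
The matrix $D_\beta N$ is similar to $N_\beta$. The matrix $D_{-\beta}N=D_\beta JN$ is similar to the \emph{symmetric} matrix $JN_\beta$, whose eigenvalues have the moduli $\sigma_j(N_\beta)$. Thus
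\[
\log\gamma_k(\beta)=u(-\beta)-u(\beta)=\int\log\frac{|\beta+w|}{|\beta-w|}\,d\tilde\mu(w)\le\int_{w\ne0}g(\log\beta-\log|w|)\,d\tilde\mu(w).
\]
Let $\mu$ be the image of $\tilde\mu|_{\C\setminus\{0\}}$ under $w\mapsto\log|w|$. This gives \eqref{rep}, and integration in $x$ gives the last assertion.
\end{proof}

This proof did not use the semidefiniteness of $N+N^T$. We now use it to show that large values of $\gamma_k$ are exponentially rare. Put
\[
\Nh(\tau)=e^{-\tau J/2}Ne^{-\tau J/2},\qquad\tau=\xi+i\phi,\qquad\St=\{\tau:|\phi|<\pi/2\},
\]
and let $\hat\nu_j(\tau)$ be the eigenvalues of $\Nh(\tau)$ in order of nonincreasing modulus. For real $\xi$,
\begin{equation}\label{scale}
N_{\exp(2\xi)}=e^\xi\Nh(\xi),\qquad e^{-|\xi|}\sigma_j(N)\le\sigma_j(\Nh(\xi))\le e^{|\xi|}\sigma_j(N).
\end{equation}
The singular values of $\Nh(\xi+i\phi)$ do not depend on $\phi$. Moreover, $\Nh(\xi+i\pi/2)$ is similar to $-iJ\Nh(\xi)$. Its eigenvalues are therefore purely imaginary, and
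\begin{equation}\label{bdry}
|\hat\nu_j(\xi+i\pi/2)|=\sigma_j(\Nh(\xi)).
\end{equation}

\begin{lemma}\label{le:sector}
For $\tau=\xi+i\phi\in\St$, every eigenvalue $\nu$ of $\Nh(\tau)$ satisfies $0<\Re\nu\le|\nu|\cos\phi$.
\end{lemma}
\begin{proof}
There is $x\ne0$ with $Nx=\nu e^{\tau J}x$. Put
\[
a=x^*\Pi_+Nx=\nu e^\tau\|\Pi_+x\|^2,\qquad b=x^*\Pi_-Nx=\nu e^{-\tau}\|\Pi_-x\|^2.
\]
Then $a-b=x^*JNx$ is real and $\Re(a+b)\ge0$. Hence
\[
a+\bar b=e^{i\phi}\big(e^\xi\|\Pi_+x\|^2\,\nu+e^{-\xi}\|\Pi_-x\|^2\,\bar\nu\big)
\]
is real and nonnegative. So some convex combination $w$ of $\nu$ and $\bar\nu$ lies on the ray $e^{-i\phi}[0,\infty)$, and $\Re\nu=\Re w=|w|\cos\phi\in[0,|\nu|\cos\phi]$. The function $\max_j(-\Re\hat\nu_j)$ is subharmonic and nonpositive on $\St$, and it is negative at $\tau=0$. By the maximum principle it is negative throughout $\St$.
\end{proof}

In particular, every $N_\beta$ is admissible. We may therefore move any parameter value to $\beta=1$.

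\begin{lemma}\label{le:pot}
Let $v\ge0$ be continuous and superharmonic on $\St$, and let $E\subset[-\delta,\delta]$ with $0<|E|\le1$. Then
\[
\av_E v\le\log\frac{11}{|E|}\cdot\cosh(|\xi|+\delta)\cdot\frac{v(\xi+i\phi)}{\cos\phi}\qquad(\xi+i\phi\in\St).
\]
\end{lemma}
\begin{proof}
The Green function of $\St$ with a real pole $y$ is
\begin{equation}\label{green}
\Gamma(\tau,y)=\log\Big|\coth\frac{\tau-y}2\Big|=\artanh\frac{\cos\phi}{\cosh(\xi-y)},
\end{equation}
and $\Gamma(\xi,y)=g(\xi-y)$. Let $w$ be the bounded solution of the Dirichlet problem in $\St\setminus[-\delta,\delta]$ with the values $v$ on $[-\delta,\delta]$ and $0$ on $\partial\St$. The minimum principle gives $w\le v$. Since $w=v$ on the segment, $w$ is superharmonic on all of $\St$. It is bounded and vanishes on $\partial\St$, so $w=\int\Gamma(\cdot,y)\,d\mu(y)$ for a positive measure $\mu$ on $[-\delta,\delta]$.

Let $M$ be the mass of $\mu$. By \eqref{rearr}, $\av_Ev=\av_Ew\le M\log(11/|E|)$. By \eqref{green},
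\[
v(\xi+i\phi)\ge w(\xi+i\phi)\ge\frac{M\cos\phi}{\cosh(|\xi|+\delta)}.
\]
Eliminating $M$ proves the lemma.
\end{proof}

To count eigenvalues, we use the harmonic measure of a half-disk in the right half-plane. For $r>0$ and $\Re\nu>0$, put $\omega_r(\nu)=1$ if $|\nu|\le r$, and otherwise
\begin{equation}\label{omega}
\omega_r(\nu)=\frac4\pi\,\Re\arctan\frac r\nu=\frac2\pi\arctan\frac{2r\Re\nu}{|\nu|^2-r^2}\le\frac4\pi\,\frac{r\Re\nu}{|\nu|^2-r^2}.
\end{equation}
This function is continuous, takes values in $[0,1]$, and is harmonic where it is less than one. Hence it is superharmonic. The next result says that each large singular value forces, on average, almost one large eigenvalue.

\begin{proposition}\label{pr:count}
Let $E\subset[-\frac14,\frac14]$ with $|E|>0$, and put $L=\sqrt2\log(11/|E|)$. Let $c(r,\xi)$ be the number of indices $j\le k$ with $|\hat\nu_j(\xi)|>r$. Then, for all $r>0$,
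\[
\av_E\,c(r,\cdot)\ge\sum_{j=1}^k\Big(1-\frac{Lr}{\sigma_j(N)}\Big)_+.
\]
\end{proposition}
\begin{proof}
Write $\sigma_j=\sigma_j(N)$, and note that $L>4$. Let $q$ be the number of $j\le k$ with $\sigma_j>Lr$. We may assume $q\ge1$. Let $v(\tau)$ be the sum of the $q$ smallest values of $\omega_r$ at the eigenvalues of $\Nh(\tau)$. By Lemmas \ref{le:sub} and \ref{le:sector}, $v$ is nonnegative, continuous and superharmonic on $\St$. Among any $q$ eigenvalues of $\Nh(\xi)$, at most $c(r,\xi)$ have modulus greater than $r$. Hence $v(\xi)\ge q-c(r,\xi)$.

On the other hand, $v(i\phi)\le\sum_{j\le q}\omega_r(\hat\nu_j(i\phi))$, and $|\hat\nu_j(i\phi)|\to\sigma_j>4r$ as $\phi\uparrow\pi/2$, by \eqref{bdry}. Lemma \ref{le:sector} and \eqref{omega} give
\[
\limsup_{\phi\uparrow\pi/2}\frac{v(i\phi)}{\cos\phi}\le\frac4\pi\sum_{j\le q}\frac{r\sigma_j}{\sigma_j^2-r^2}\le\frac{64}{15\pi}\sum_{j\le q}\frac r{\sigma_j}.
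\]
Since $\frac{64}{15\pi}\cosh\frac14<\sqrt2$, Lemma \ref{le:pot} yields $q-\av_Ec(r,\cdot)\le\sum_{j\le q}Lr/\sigma_j$. This is the assertion.
\end{proof}

\begin{theorem}\label{th:local}
Let $F\subset[e^{-1/2}\beta_0,e^{1/2}\beta_0]$ with $\ell(F)>0$, and put $K_F=5\log(22/\ell(F))$. Then, for every $k$,
\[
\prod_{j=1}^k\sigma_j(N_{\beta_0})\le K_F^k\,\sup_{\beta\in F}\prod_{j=1}^k|\nu_j(\beta)|\qquad\text{and}\qquad\inf_{\beta\in F}\gamma_k(\beta)\le K_F.
\]
\end{theorem}
\begin{proof}
We may assume $\beta_0=1$. Let $E=\{\xi:e^{2\xi}\in F\}$, so that $|E|=\ell(F)/2$. Take $r_0>0$ smaller than $\sigma_k(N)/L$ and than $|\hat\nu_k(\xi)|$ for all $|\xi|\le\frac14$. Integrating the inequality of Proposition \ref{pr:count} against $dr/r$ over $(r_0,\infty)$ gives
\[
\av_E\sum_{j\le k}\log\frac{|\hat\nu_j|}{r_0}\ge\sum_{j\le k}\Big(\log\frac{\sigma_j(N)}{Lr_0}-1\Big).
\]
Hence $\prod_{j\le k}\sigma_j(N)\le(eL)^k\prod_{j\le k}|\hat\nu_j(\xi)|$ for some $\xi\in E$. By \eqref{scale}, both assertions hold with $e^{5/4}L$ in place of $K_F$. Finally, $\sqrt2\,e^{5/4}<5$.
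\end{proof}

Theorems \ref{th:int} and \ref{th:local} together control the entire range of the parameter.

\begin{theorem}\label{th:tail}
For every $k$ and every $K\ge5$, we have $\ell\{\beta>0:\gamma_k(\beta)>K\}\le22Ke^{-K/5}$.
\end{theorem}
\begin{proof}
For $j\in\mathbb Z$ let $X_j=\{x\in[j,j+1]:\gamma_k(e^x)>K\}$. Consider only those $j$ with $|X_j|>0$, and put $l_j=\log(22/|X_j|)>1$. Average \eqref{rep} over $X_j$, use \eqref{rearr} and the monotonicity of $g$, and divide by $l_j$. This gives
\[
\frac{\log K}{l_j}\le\int\min\big\{1,\;g(\dist(y,[j,j+1]))\big\}\,d\mu(y).
\]
For each $y$, the sum of the integrands over $j$ is at most $3+2\sum_{i\ge1}g(i)\le3+\pi^2/2<8$. Therefore $\sum_j1/l_j\le8/\log K$. Since $|X_j|=22e^{-l_j}$,
\begin{equation}\label{sum}
\sum_j|X_j|\le\frac8{\log K}\,\sup_j\,22\,l_je^{-l_j}.
\end{equation}
Theorem \ref{th:local} gives $l_j\ge K/5\ge1$. The function $le^{-l}$ decreases for $l\ge1$, and $5\log5>8$, so the theorem follows.
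\end{proof}

For $k=1$ we can find the optimal exponent. Example \ref{ex:rate} supplies the matching lower bound.

\begin{theorem}\label{th:rate}
For every $c<\pi^2/8$ there is a number $K_c$, depending only on $c$, such that $\ell\{\gamma_1>K\}\le e^{-cK}$ for all $K\ge K_c$ and all admissible $N$.
\end{theorem}
\begin{proof}
Fix $0<\delta\le\frac14$ and $K\ge5$. Suppose that $E=\{\xi\in[-\delta,\delta]:\gamma_1(e^{2\xi})>K\}$ has positive measure. Put
\[
f(\xi)=\|\Nh(\xi)\|,\qquad r=e^\delta f(0)/K,\qquad v(\tau)=\min_j\omega_r(\hat\nu_j(\tau)).
\]
Then $v$ is superharmonic on $\St$, and $v=1$ on $E$ by \eqref{scale}. The function $\|\Nh(\tau)\|=f(\Re\tau)$ is subharmonic, so $f$ is convex. Thus $f$ is a nondecreasing function of $|\xi|$ on one of the two half-lines. The two cases are symmetric, and we take $\xi\ge0$.

For all but countably many $\xi>0$, the derivative $f'(\xi)$ exists and the eigenvalues of $\Nh$ are holomorphic near $\xi+i\pi/2$. By \eqref{bdry}, one branch $\nu$ satisfies $|\nu(\xi+i\pi/2)|=f(\xi)$. Along the line $\phi=\pi/2$, this branch is purely imaginary and its modulus is at most $f$, with equality at $\xi$. Hence $|\nu'(\xi+i\pi/2)|=f'(\xi)$, and
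\[
\Re\nu(\xi+i\phi)\le(f'(\xi)+o(1))\cos\phi\qquad(\phi\uparrow\pi/2).
\]
Lemma \ref{le:pot} and \eqref{omega} now give
\[
\sech(\xi+\delta)\le\log\frac{11}{|E|}\cdot\frac4\pi\,\frac{rf'(\xi)}{f(\xi)^2-r^2}.
\]
Integrating over $\xi>0$, we obtain
\[
\frac\pi2-\delta\le\log\frac{11}{|E|}\cdot\frac4\pi\,\artanh\frac{e^\delta}K.
\]
Let $c<c'<\pi^2/8$, and choose $\delta$ so that $\frac\pi4(\frac\pi2-\delta)e^{-\delta}>c'$. The last estimate applies to every $\xi$-interval of length $2\delta$. At most $1/\delta$ such intervals cover an interval of length one in $x=2\xi$. Thus, in the proof of Theorem \ref{th:tail}, all $l_j\ge c'K$ once $K$ is large, uniformly in $N$. Now apply \eqref{sum}.
\end{proof}

Lemma \ref{le:red} and Theorems \ref{th:sv}, \ref{th:int} and \ref{th:tail} prove the main result.

\begin{theorem}\label{th:main}
Let $A,\Lambda_1,\Lambda_2,\Lambda_3$ be SPD, let $B$ and $C$ have full row rank, and let $1\le k\le n+m+p$. Then \eqref{main} holds for all $s,\beta>0$, all integers $d\ge1$ and all initial residuals. The function $\gamma_k$ is independent of $s$, $d$ and $r_0$, and it satisfies \eqref{main2}.
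\end{theorem}

\begin{remark}
The case $k=1$ of \eqref{main} bounds each cycle of restarted \textit{GMRES}$(d)$, and the case $d=1$ describes superlinear convergence. In general, the residual falls by the factor $2^{-k}$ within $k\lceil4\gamma_k|\nu_1\cdots\nu_k|^{1/k}\rceil$ steps, so outlying eigenvalues enter only through a geometric mean. If \textit{GMRES} is run in the Euclidean norm, its minimal residual property gives \eqref{main} in that norm with one additional factor $(\|\Sigma_\beta\|\|\Sigma_\beta^{-1}\|)^{1/2}$.
\end{remark}

\begin{remark}
The exceptional set depends on $k$, but a uniform statement costs little. Summing Theorem \ref{th:tail} over $k=2^i$ shows that, outside one set of logarithmic length at most $40Ke^{-K/5}$, we have $\gamma_{2^i}\le K+15\log(1+i)$ for all $i$ with $2^i\le h$.
\end{remark}

\section{Local \textit{PESS} (\textit{LPESS}) preconditioner}\label{s5}
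As in the factorization used in \cite[Section 5]{AK}, the \textit{LPESS} preconditioner has the leading block $sA$:
\[
\PP^L_\beta=W_\beta W_\beta^T+s\A,\qquad W_\beta=\begin{bmatrix}0&0\\(\beta\Lambda_2)^{1/2}&0\\0&\Lambda_3^{1/2}\end{bmatrix}.
\]
The preliminary step ${\bf u}\mapsto{\bf u}+s(\PP_\beta^L)^{-1}r$ changes a residual $r$ into $W_\beta W_\beta^T(\PP_\beta^L)^{-1}r$, whose first block vanishes. On such vectors the norm $\|\cdot\|_\beta$ does not involve $\Lambda_1$, since $\|W_\beta x\|_\beta=\|x\|$.

\begin{theorem}\label{th:lpess}
Let the first block of $r_0$ vanish, and let $1\le k\le m+p$. Then Theorem \ref{th:main} holds for $\PP_\beta^L$, with its own eigenvalues and its own nonnormality factors. Moreover, for any SPD matrix $\Lambda_1$, the LPESS residuals also obey the bound \eqref{main} formed from the PESS eigenvalues and factors.
\end{theorem}
\begin{proof}
The trailing block of order $m+p$ of $\A^{-1}$ is the inverse of the Schur complement
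\[
\begin{bmatrix}BA^{-1}B^T&-C^T\\C&0\end{bmatrix}.
\]
The argument of Lemma \ref{le:red} shows that $N^L=s^{-1}W_1^T\A^{-1}W_1$ is admissible for $J=\diag(-I,I)$. Furthermore,
\[
s^{-1}\PP_\beta^L\A^{-1}=I+s^{-1}W_\beta W_\beta^T\A^{-1},\qquad s^{-1}\PP_\beta^L\A^{-1}W_\beta=W_\beta(I+N^L_\beta).
\]
Hence the numbers \eqref{nu} for $\PP^L_\beta$ are the eigenvalues of $N^L_\beta$ together with $n$ zeros. Also, \textit{PGMRES} on the range of $W_\beta$ is Euclidean \textit{GMRES} for $(I+N_\beta^L)^{-1}$. Sections \ref{s3} and \ref{s4} now give the first assertion. The second follows from Theorem \ref{th:sv}, because $N_\beta^L$ is a principal submatrix of $N_\beta$ and so $\sigma_j(N^L_\beta)\le\sigma_j(N_\beta)$.
\end{proof}

\begin{remark}
The number of blocks is immaterial. The proof of Theorem \ref{th:main} applies to any matrix $\A=\left[\begin{smallmatrix}A&B^T\\-B&D\end{smallmatrix}\right]$ with $A$ and $D$ symmetric positive semidefinite and with an \textit{SPD} shift $\Sigma_\beta=\diag(\Lambda_1,\beta\Lambda_2)$, provided that $\Sigma_1^{-1}\A$ is positive stable. Longer block tridiagonal chains take this form when the odd and the even blocks are grouped.
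\end{remark}

\section{The strategy of parameter selection}\label{s6}
The parameters $s$ and $\beta$ have different effects. Increasing $s$ shrinks all $\nu_j$ in proportion and leaves $\gamma_k$ unchanged. Varying $\beta$ protects against nonnormality. If $\log\beta$ is drawn uniformly from an interval of length $w$, then $\gamma_k>K\ge5$ has probability at most $22Ke^{-K/5}/w$. The geometric mean of $\gamma_k$ is at most $\exp(\pi^2/(2w))$. Over any six decades of $\beta$ it is less than $1.43$, for every problem \eqref{spp}.

Randomness is unnecessary when an eigenvalue bound is known for a range of parameters, as is usual for bounds obtained by analysis.

\begin{corollary}\label{co:robust}
Let $F\subset[e^{-1/2},e^{1/2}]$ with $\ell(F)>0$. Suppose that $|s\lambda|\ge\rho>0$ for all eigenvalues $\lambda$ of $\PP_\beta^{-1}\A$ and all $\beta\in F$. Then, for every $\beta>0$, each cycle of PGMRES$(d)$ with
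\[
d\ge\frac{20\max\{1,\beta\}}{\rho}\,\log\frac{22}{\ell(F)}
\]
at least halves $\|r\|_\beta$.
\end{corollary}
\begin{proof}
On $F$ we have $|\nu_1|\le|1+\nu_1|\le1/\rho$. Theorem \ref{th:local} gives $\|N\|\le K_F/\rho$, so $\|N_\beta\|\le\max\{1,\beta\}K_F/\rho$ for all $\beta$. Apply Theorem \ref{th:sv} with $k=1$.
\end{proof}

Thus a mesh-independent eigenvalue bound on any fixed set $F$ implies mesh-independent convergence in the norm $\|\cdot\|_\beta$. The next corollary concerns the condition number, which was studied experimentally in \cite{AK}.

\begin{corollary}\label{co:cond}
Let $K\ge5$. For all $\beta$ outside a set of logarithmic length at most $44Ke^{-K/5}$, and all $s>0$, the matrix $G=s\Sigma_\beta^{1/2}\PP_\beta^{-1}\A\Sigma_\beta^{-1/2}$ satisfies
\[
\frac{\max_j|\lambda_j|}{\min_j|\lambda_j|}\le\|G\|\,\|G^{-1}\|\le(1+K^2)\,\frac{\max_j|\lambda_j|}{\min_j|\lambda_j|}.
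\]
\end{corollary}
\begin{proof}
The lower bound holds for every nonsingular matrix. Apply Theorem \ref{th:tail} with $k=1$ to $N$ and to $N^{-1}$, noting that $(N^{-1})_{1/\beta}=N_\beta^{-1}$. Outside the two exceptional sets, the singular values of $N_\beta$ satisfy $\sigma_1\le K|\nu_1|$ and $|\nu_h|\le K\sigma_h$. Since $\Re\nu_1>0$, the Cauchy--Schwarz inequality gives
\[
\|G^{-1}\|\le1+K|\nu_1|\le\sqrt{1+K^2}\,|1+\nu_1|,\qquad
\|G\|\le\frac1{\sqrt{1+\sigma_h^2}}\le\frac{\sqrt{1+K^2}}{1+K\sigma_h}\le\frac{\sqrt{1+K^2}}{|1+\nu_h|}.
\]
Finally, $1+\nu_j=1/(s\lambda_j)$.
\end{proof}

\section{Extremal examples}\label{s7}
The examples in this section are analytic. We take $\Lambda_i=I$. After scaling $\A$ we may also take $s=1$, so that $N=\A^{-1}$.

The first two examples use Schwarz matrices. Let $h\ge3$ be odd. Let $M(a,b)$ be the matrix of order $h$ whose only nonzero entries are $M_{11}=a>0$ and $M_{j,j+1}=-M_{j+1,j}=b_j>0$. Write $\chi(z)=\det(zI+M(a,b))=\chi_o(z)+\chi_e(z)$, with $\chi_o$ odd and $\chi_e$ even. Expansion along the first row shows that $\chi_o$ does not depend on $a$, that $\chi_e$ is proportional to $a$, and that
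\begin{equation}\label{cf}
\frac{\chi_e(z)}{\chi_o(z)}=\frac{a}{z+b_1^2/(z+b_2^2/(z+\dots+b_{h-1}^2/z))}.
\end{equation}
Every real monic polynomial of degree $h$ with all zeros in the open left half-plane arises in this way \cite{Sch,Wall}.

Order the indices as $(1,3,\dots,h-2\mid2,4,\dots,h-1\mid h)$. Then $M(a,b)$ takes the block form \eqref{spp}, with a nonsingular bidiagonal matrix $B$, a nonzero row $C$, and the semidefinite block $A=ae_1e_1^T$. Let $M^\varepsilon(a,b)$ be obtained by adding $\varepsilon I$ to this block. For $\varepsilon>0$ it meets all our assumptions.

\begin{exam}[Any convergence curve with one eigenvalue]
We show that a phenomenon of the kind found in \cite{GPS} survives the saddle point structure and the \textit{PESS} preconditioner.
\end{exam}

\begin{theorem}\label{th:any}
Let $0<\lambda_0<1/s$ and $1=f_0>f_1>\dots>f_k>0$. There are a problem \eqref{spp}, of sufficiently large order, and an initial residual with the following property. For $\Sigma_1=I$, the only eigenvalue of $\PP_1^{-1}\A$ is $\lambda_0$, and $\|r_j\|=f_j$ for $0\le j\le k$.
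\end{theorem}
\begin{proof}
{\bf The matrices.} Take $s=1$. Put $c=1/\lambda_0-1>0$ and $\varrho(z)=c(1+z)/(1-z)$. Let $S_h$ be the nilpotent lower shift of odd order $h$. The matrix $\varrho(S_h)^{-1}$ has the single eigenvalue $1/c$. Its symmetric part is $c^{-1}ww^T$, where $w_j=(-1)^j$. Tridiagonalize its skew-symmetric part by an orthogonal matrix with first column $w/\sqrt h$. With suitable signs, the result is $M(h/c,b)$ with $b_j\ge0$. No $b_j$ vanishes, since otherwise a skew-symmetric block would split off and give an eigenvalue on the imaginary axis.

The continued fraction expansion \eqref{cf} is a smooth local left inverse of the map $(a,b)\mapsto\chi$ between spaces of dimension $h$. This map therefore has a nonsingular Jacobian. By the implicit function theorem, there are $(a_\varepsilon,b_\varepsilon)\to(h/c,b)$ such that $M^\varepsilon(a_\varepsilon,b_\varepsilon)$ still has the single eigenvalue $1/c$. We obtain problems \eqref{spp} whose preconditioned matrices have the single eigenvalue $\lambda_0$. As $\varepsilon\downarrow0$ these matrices converge, up to a fixed orthogonal similarity, to
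\[
(I+\varrho(S_h))^{-1}=\tfrac12(I-\theta(S_h)),\qquad\theta=\frac{\varrho-1}{\varrho+1}.
\]
Residual polynomials in this matrix are the matrices $q(\theta(S_h))$ with $q(1)=1$.

{\bf The limiting residuals.} Choose $\alpha_0,\dots,\alpha_{k-1}\in(-1,1)$ such that
\[
\prod_{i<j}\frac{1-\alpha_i}{1+\alpha_i}=f_j^{-2}-f_{j-1}^{-2}\qquad(1\le j\le k).
\]
Define $\varphi_0=1$ and $\varphi_{j+1}=(1-\alpha_j^2)^{-1/2}(z\varphi_j-\alpha_j\varphi_j^*)$, where $\varphi_j^*(z)=z^j\varphi_j(1/z)$. The displayed product equals $\varphi_j(1)^2$. By the Bernstein--Szeg\H o theorem \cite[Section 1.7]{Simon}, $\varphi_k^*$ has no zeros in the closed unit disk, and $\varphi_0,\dots,\varphi_k$ are orthonormal for the weight $|\varphi_k^*|^{-2}$ with respect to normalized arc length on the circle. Let $y=1/\varphi_k^*=\sum y_jz^j$, an element of the Hardy space $H^2$. Expanding $q$ in the $\varphi_i$ gives
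\[
\min_{\deg q\le j,\ q(1)=1}\|qy\|_{H^2}=\Big(\sum_{i\le j}\varphi_i(1)^2\Big)^{-1/2}=f_j\qquad(0\le j\le k).
\]
The function $\theta$ is an automorphism of the disk with real coefficients. Multiplication by $\theta$ is an isometry of $H^2$, and there is a unit vector $\chi_0\perp\theta H^2$ with real coefficients. The vectors $\theta^j\chi_0$ are orthonormal. Hence $x_f=\sum y_j\theta^j\chi_0$ satisfies $\|q(\theta)x_f\|_{H^2}=\|qy\|_{H^2}$ for every polynomial $q$. It depends continuously on $f=(f_1,\dots,f_k)$.

{\bf Exact attainment.} Let $\mathcal F$ be a small closed ball about $f$, consisting of sequences that satisfy the hypothesis. For $f'\in\mathcal F$, use the first $h$ Taylor coefficients of $x_{f'}$ as the initial residual. Applying $q(\theta(S_h))$ to it gives the first $h$ coefficients of $q(\theta)x_{f'}$. So the Gram matrices of the first $k+1$ Krylov vectors converge as $h\to\infty$, uniformly on $\mathcal F$, to their nonsingular counterparts in $H^2$.

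Take $h$ large and then $\varepsilon>0$ small. The first $k$ relative residual norms for $M^\varepsilon(a_\varepsilon,b_\varepsilon)$ then define a continuous map $\Phi$ on $\mathcal F$, with $\|\Phi(f')-f'\|$ less than the radius of $\mathcal F$. By Brouwer's theorem, the map $f'\mapsto f+f'-\Phi(f')$ has a fixed point, at which $\Phi(f')=f$. Normalizing the initial residual completes the proof.
\end{proof}

\begin{exam}[The exponent $\pi^2/8$ is optimal]\label{ex:rate}
{\bf Problem formulation:} The map $\mu(\tau)=\sech\tau+i\tanh\tau$ sends $\St$ conformally onto the right half-plane, and sends $\R$ onto the unit semicircle. By \eqref{green} and conformal invariance,
\[
\int_\R\log\bigg|\frac{z+\overline{\mu(y)}}{z-\mu(y)}\bigg|\,dy\le\int_\R g=\frac{\pi^2}2\quad(\Re z\ge0),\qquad\text{whereas}\qquad\int_\R\Re\frac1{\mu(y)}\,dy=\pi.
\]
Fix $0<\eta<\frac12$. Replace both integrals by fine Riemann sums over a long interval, with an odd number of equally spaced nodes $y_j$ symmetric about $0$. Put $\mu_j=\mu(y_j)$ and
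\[
t=\sum_j\frac1{\mu_j}>0,\qquad\mathcal B(z)=\prod_j\frac{\mu_j-z}{\mu_j+z}.
\]
The sums converge uniformly on the half-disk below, so we can arrange that
\begin{equation}\label{bl}
|\mathcal B(z)|\ge e^{-(1+\eta)\pi t/2}\qquad(|z|\le1-\eta,\ \Re z\ge0).
\end{equation}
For odd $l\ge3$, let $M(a,b)$ have $\chi(z)=\prod_j(z+\mu_j)^l$, and let $N=M(a,b)^{-1}$.

\smallskip
\noindent{\bf Spectral distribution:} We have $\Nh(\tau)^{-1}=M(ae^\tau,b)$. Its eigenvalues $z$ solve $\chi_o(z)=e^\tau\chi_e(z)$, that is,
\[
\mathcal B(z)^l=-\tanh(\tau/2).
\]
Let $\delta_l=e^{-(1+\eta)\pi tl/2}$. For real $\tau$ with $|\tau|\le\delta_l$, inequality \eqref{bl} forces $|z|>1-\eta$. Hence $|\hat\nu_1(\tau)|<1/(1-\eta)$.

At $\tau=i\pi/2$ the equation reads $\mathcal B(z)^l=-i$. For small real $y$, the number $\mathcal B(iy)$ has modulus one and argument $-2ty+O(y^3)$. So there is a solution $z=iy$ with $y\sim\pi/(4tl)$ as $l\to\infty$. By \eqref{bdry}, $\|N\|\ge(1-o(1))4tl/\pi$.

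\smallskip
\noindent{\bf Discussion:} For large $l$, it follows from \eqref{scale} that $\gamma_1(e^{2\tau})>K_l:=(1-2\eta)4tl/\pi$ on the whole interval
\[
|\tau|\le\delta_l=\exp\Big(-\frac{1+\eta}{1-2\eta}\cdot\frac{\pi^2}8K_l\Big).
\]
By continuity this persists for $M^\varepsilon(a,b)$ with small $\varepsilon>0$. The numbers $K_l$ are equally spaced and $\eta$ is arbitrary. Together with Theorem \ref{th:rate}, this proves
\[
\lim_{K\to\infty}\frac1K\log\,\sup\,\ell\{\gamma_1>K\}=-\frac{\pi^2}8,
\]
where the supremum is over all problems \eqref{spp} and all \textit{SPD} matrices $\Lambda_i$.
\end{exam}

\begin{exam}[The constant $\pi^2/2$ is optimal]\label{ex:int}
{\bf Problem formulation:} Let $A=\diag(a,2\varepsilon)$, $B=\diag(\sqrt{2a},1)$ and $C=[1\ \ 0]$. As $a\to\infty$, the matrix $\beta^{-1/2}N_\beta$ converges, up to a signed permutation similarity, to
\[
0\oplus Y(\beta^{-1/2})\oplus Y(\varepsilon\beta^{1/2}),\qquad Y(t)=\begin{bmatrix}0&1\\-1&2t\end{bmatrix}.
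\]

\noindent{\bf Discussion:} The logarithms of the norm and of the spectral radius of $Y(t)$ are $\arsinh t$ and $\arcosh\max\{1,t\}$. Both are nondecreasing. So $\log\gamma_1(\beta)$ tends to their difference at $t=\max\{\beta^{-1/2},\varepsilon\beta^{1/2}\}$. By Fatou's lemma,
\[
\liminf_{a\to\infty}\int_0^\infty\log\gamma_1\,\frac{d\beta}\beta\ge4\int_{\sqrt\varepsilon}^\infty\big(\arsinh t-\arcosh\max\{1,t\}\big)\frac{dt}t.
\]
As $\varepsilon\to0$, the right side tends to $4\int_0^\infty x(\coth x-\tanh x)\,dx=\pi^2/2$.
\end{exam}

\section{Conclusion}\label{s8}
For a fixed problem \eqref{spp}, eigenvalue clustering at $1/s$ is a valid certificate of fast \textit{PESS} preconditioned \textit{GMRES} convergence, except on an exponentially small set of values of one scalar parameter. The constants are absolute. Exceptions cannot be excluded, since at an exceptional value a single eigenvalue is compatible with arbitrarily slow convergence. For the first nonnormality factor, the integral bound and the exponential rate are both optimal.

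The results assume a symmetric leading block, exact solves, and freedom to vary the middle shift relative to the other two. They use only the moduli of the deviations \eqref{nu}, so they do not assert the additional speed that a real spectrum would give for a normal matrix. We have not determined the optimal exponent for $k\ge2$.

\begin{thebibliography}{99}
\small
\bibitem{AK} Sk.~S. Ahmad and P. Khatun. A robust parameterized enhanced shift-splitting preconditioner for three-by-three block saddle point problems. arXiv:2402.17357, 2024.
\bibitem{AB} A. Avila and J. Bochi. A formula with some applications to the theory of Lyapunov exponents. \emph{Israel J. Math.}, 131:125--137, 2002.
\bibitem{BYS} Z.-Z. Bai, J.-F. Yin and Y.-F. Su. A shift-splitting preconditioner for non-Hermitian positive definite matrices. \emph{J. Comput. Math.}, 24:539--552, 2006.
\bibitem{BKMS} J. Banks, A. Kulkarni, S. Mukherjee and N. Srivastava. Gaussian regularization of the pseudospectrum and Davies' conjecture. \emph{Comm. Pure Appl. Math.}, 74:2114--2131, 2021.
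\bibitem{BS} M. Benzi and V. Simoncini. On the eigenvalues of a class of saddle point matrices. \emph{Numer. Math.}, 103:173--196, 2006.
\bibitem{BG} S. Bradley and C. Greif. Eigenvalue bounds for double saddle-point systems. arXiv:2110.13328, 2021.
\bibitem{Cao} Y. Cao. Shift-splitting preconditioners for a class of block three-by-three saddle point problems. \emph{Appl. Math. Lett.}, 96:40--46, 2019.
\bibitem{CLS} E. Carson, J. Liesen and Z. Strako\v s. Towards understanding CG and GMRES through examples. arXiv:2211.00953, 2022.
\bibitem{CG} H. Chen and C. Greif. GMRES convergence analysis for nonsymmetric saddle-point systems when the field of values contains the origin. arXiv:2505.07156, 2025.
\bibitem{CrG} M. Crouzeix and A. Greenbaum. Spectral sets: numerical range and beyond. \emph{SIAM J. Matrix Anal. Appl.}, 40:1087--1101, 2019.
\bibitem{GPS} A. Greenbaum, V. Pt\'ak and Z. Strako\v s. Any nonincreasing convergence curve is possible for GMRES. \emph{SIAM J. Matrix Anal. Appl.}, 17:465--469, 1996.
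\bibitem{HK} W.~K. Hayman and P.~B. Kennedy. \emph{Subharmonic Functions, Vol.~I}. Academic Press, 1976.
\bibitem{Her} M. Herman. Une m\'ethode pour minorer les exposants de Lyapounov et quelques exemples montrant le caract\`ere local d'un th\'eor\`eme d'Arnold et de Moser sur le tore de dimension 2. \emph{Comment. Math. Helv.}, 58:453--502, 1983.
\bibitem{HJ} R.~A. Horn and C.~R. Johnson. \emph{Topics in Matrix Analysis}. Cambridge University Press, 1991.
\bibitem{HM} N. Huang and C.-F. Ma. Spectral analysis of the preconditioned system for the $3\times3$ block saddle point problem. \emph{Numer. Algorithms}, 81:421--444, 2019.
\bibitem{Kato} T. Kato. \emph{Perturbation Theory for Linear Operators}. Springer, 1966.
\bibitem{LW} D. Loghin and A.~J. Wathen. Analysis of preconditioners for saddle-point problems. \emph{SIAM J. Sci. Comput.}, 25:2029--2049, 2004.
\bibitem{MS} P. Matalon and N. Spillane. Any nonincreasing convergence curves are simultaneously possible for GMRES and weighted GMRES, as well as for left and right preconditioned GMRES. arXiv:2506.17193, 2025.
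\bibitem{Moret} I. Moret. A note on the superlinear convergence of GMRES. \emph{SIAM J. Numer. Anal.}, 34:513--516, 1997.
\bibitem{Ran} T. Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{Sadel} C. Sadel. A Herman--Avila--Bochi formula for higher dimensional pseudo-unitary and Hermitian-symplectic cocycles. arXiv:1307.8414, 2013.
\bibitem{Sch} H.~R. Schwarz. Ein Verfahren zur Stabilit\"atsfrage bei Matrizen-Eigenwertproblemen. \emph{Z. Angew. Math. Phys.}, 7:473--500, 1956.
\bibitem{Simon} B. Simon. \emph{Orthogonal Polynomials on the Unit Circle, Part 1}. American Mathematical Society, 2005.
\bibitem{Ves} E. Vesentini. On the subharmonicity of the spectral radius. \emph{Boll. Un. Mat. Ital.} (4), 1:427--429, 1968.
\bibitem{Wall} H.~S. Wall. Polynomials whose zeros have negative real parts. \emph{Amer. Math. Monthly}, 52:308--322, 1945.
\end{thebibliography}
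\end{document}
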